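# Scaling nonlinear dual networks: CROWN bounds in almost linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifiers based on linear relaxations spend a separate backward pass on every hidden unit. Wong et al. (2018) avoided this quadratic cost with random projections, but only for *linear* dual networks. That excludes CROWN and DeepPoly, on which current verifiers are built. We show that linearity is unnecessary. For any fixed relative accuracy per layer, all CROWN bounds of a network with $N$ units can be computed, soundly with high probability, in $\mathrm{polylog}(N)$ passes per layer. This holds at every depth, for arbitrary weights, activations and skip connections. At depth $o(\log N)$, $N^{o(1)}$ passes suffice with polynomial dependence on the accuracy. The proof shows that slightly widening the intermediate bounds makes any dual network approximately shallow, and that shallow dual networks can be sketched. We also prove two limits. Certifying everything that exact CROWN certifies takes essentially quadratic time under the Strong Exponential Time Hypothesis. Approximating the optimal triangle relaxation takes polynomially many passes, unconditionally and with one hidden layer.

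## 1 Introduction

A convex relaxation of a network needs an interval around the input of each activation. Computing these intervals separately costs about $2N$ backward passes for $N$ units. This is the main obstacle to certifying large networks with anything tighter than interval arithmetic.

Wong, Schmidt, Metzen and Kolter (2018) observed that when each activation is enclosed between two *parallel* lines, the backward pass is linear. The bounds are then row $\ell_1$ norms of a matrix, and a few Cauchy random vectors estimate all of them together. CROWN (Zhang et al., 2018) and DeepPoly (Singh et al., 2019) gain precision by allowing different slopes. Their backward pass picks a line according to the sign of each coefficient, so every unit being bounded sees a different linear map. A projection of several units then no longer determines what happens to each.

We show that these nonlinear dual networks can still be evaluated for all units at once, and that the same is impossible for the optimal triangle relaxation. The results are asymptotic. Our constants are large, and we do not claim a practical verifier.

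## 2 Background and related work

Three lines of work are relevant. The first concerns relaxations. The parallel relaxation is due to Wong and Kolter (2018) and Weng et al. (2018). Salman et al. (2019) placed it, CROWN and DeepPoly in one framework, whose tightest member is the triangle linear program (LP). Tjandraatmadja et al. (2020) interpret the backward pass as an exact solver for an LP with two inequalities per unit. We start from that interpretation.

The second concerns cost. CROWN-IBP (Zhang et al., 2020) uses interval arithmetic for the hidden units, which can lose an arbitrary factor in tightness. Other work retains the computation for each unit and accelerates it on GPUs (Müller et al., 2021; Huang et al., 2026). Huang et al. report about ten minutes on one GPU for a single CROWN computation on VGGNet. The closest result to ours is Theorem 2 of Wong et al. (2018), which uses the Cauchy estimator of Indyk (2006) and Li et al. (2007). We know of no earlier method that approximates all bounds of a general nonlinear dual network in $o(N)$ passes.

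The third supplies our tools. Nested norms have been sketched by Jayram and Woodruff (2009) and, through precision sampling, by Andoni et al. (2011). Our nested sums have signs, implicit coefficients and a growing number of levels. We use Count-Min sketches (Cormode and Muthukrishnan, 2005), sampling with shared exponential variables (Cohen, 1997), and multilevel Monte Carlo (Giles, 2008). Lemma 2 is a variant of known estimators for repeatedly nested expectations (Syed and Wang, 2023). Equation (2) is an absolute value equation in the sense of Mangasarian and Meyer (2006).

**Contributions.** The main result is Theorem 1. It rests on two new results: a reduction of padded dual networks to a depth that depends only on the padding (Theorem 2), and a sketch for layered absolute value equations (Theorem 3). Theorem 4 gives the lower bounds.

## 3 Scaling nonlinear dual networks

### 3.1 Bounds for general networks via an absolute value equation

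**The bounding problem.** A network has $N$ units in layers $0,\dots,L$. The input units satisfy $|y_j-x_j|\le\epsilon$. A unit $j$ in layer $t\ge1$ computes

$$y_j=\sigma_j(z_j),\qquad z_j=(W_ty+b_t)_j,$$

where $W_t$ acts on all earlier layers. Output units, such as class margins, have the identity activation.

A *pass* multiplies each of $W_1,\dots,W_L$ in turn by one vector, or does the same with their transposes in reverse order. Let $T\ge N$ bound the cost of a pass. We count real arithmetic operations and draws from standard distributions at unit cost. Absolute values and inequalities are entrywise.

Given an interval $[\ell_j,u_j]$, a *relaxation rule* returns, in constant time, affine functions satisfying $\sigma_j^-\le\sigma_j\le\sigma_j^+$ on it. For a ReLU with $\ell_j<0<u_j$, CROWN and DeepPoly use the chord above. Below they use $0$ if $u_j\le|\ell_j|$, and $z_j$ otherwise. Activations that are affine on their interval are kept exact. Our algorithm allows any rule.

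Let $\mathcal P_t$ be the set of assignments to layers $0,\dots,t-1$ satisfying the input constraints and $\sigma_j^-(z_j)\le y_j\le\sigma_j^+(z_j)$. For $j$ in layer $t$, put

$$\ell_j^*=\min_{\mathcal P_t}z_j,\qquad u_j^*=\max_{\mathcal P_t}z_j,\qquad \Delta_j=u_j^*-\ell_j^*.$$

**Definition 1.** A choice of intervals, made layer by layer, is a *valid run* if $[\ell_j,u_j]\supseteq[\ell_j^*,u_j^*]$ for all $j$. A valid run is *$\delta$-accurate* if both $u_j-u_j^*$ and $\ell_j^*-\ell_j$ are always at most $\delta\Delta_j$. It is *$p$-padded* if both are always at least $p\Delta_j$.

Every valid run is sound, since $\mathcal P_t$ contains all true activations by induction. Exact CROWN is the $0$-accurate run.

**Theorem 1.** *Let $\delta,\beta\in(0,1/2]$. There is a number $k_\delta=\exp(O(\delta^{-4}\log(1/\delta)))$ such that the following holds with $k=\min(L,k_\delta)$. For every network and relaxation rule, Algorithm 1 returns a $\delta$-accurate run with probability at least $1-\beta$. It uses*

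$$q=L\left(2+\frac{\log N}{k}\right)^{O(k)}\delta^{-O(1)}\log\frac1\beta$$

*passes and $O(qT)$ operations.*

For fixed $\delta$ and $\beta$, this is $L\cdot\mathrm{polylog}(N)$ passes, with an exponent independent of the depth. The running time is therefore $T^{1+o(1)}$ whenever $L=N^{o(1)}$. If $L=o(\log N)$, the same running time holds even for $1/\delta=N^{o(1)}$.

Accuracy is measured against the relaxations that the run has already chosen, so the padding can accumulate across layers. Theorem 4(a) shows that this cannot be avoided.

For ReLUs with fixed lower slopes there is also a deterministic comparison. Enlarging an interval only enlarges the relaxed region over the old interval. By induction, our bounds lie between those of the exact run and those of the run that pads each side by exactly $\delta\Delta_j$.

**The dual network.** Fix $t$ and a valid run on the earlier layers. Write the constraints of $\mathcal P_t$ as $|y-m(y)|\le d(y)$. Here $m_j$ is the mean of the two bounding lines and $d_j$ is half their difference. For inputs, $m_j=x_j$ and $d_j=\epsilon$.

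Let $M,D$ be the linear parts of $m,d$. Both are strictly block triangular. Let $c$ solve $c=m(c)$, and define

$$r=d(c),\quad G=(I-M)^{-1}\operatorname{diag}(r),\quad V=W_tG,\quad B_{j,:}=(DG)_{j,:}/r_j, \tag{1}$$

with $B_{j,:}=0$ when $r_j=0$. A product with $B$, $B^T$ or $V$ takes $O(1)$ passes.

**Definition 2.** A square matrix $B$ is *$k$-layered* if its indices form $k$ ordered groups, $B_{ij}=0$ unless $j$ is in an earlier group than $i$, and each row has $\ell_1$ norm at most $1$ within each group. For such $B$, let $F(v)$ be the unique solution of the triangular system

$$F=v+B^T|F|. \tag{2}$$

**Lemma 1.** *The matrix $B$ in (1) is $t$-layered, and $\mathcal P_t=c+G\Xi$, where $\Xi=\{\xi:|\xi|\le\mathbf 1+B\xi\}$. If $v$ is row $j$ of $V$, then*

$$u_j^*=z_j(c)+\|F(v)\|_1,\qquad \ell_j^*=z_j(c)-\|F(-v)\|_1,\qquad \|v\|_1\le t\Delta_j/2.$$

The proof is in Appendix A. For parallel lines $B=0$, and we recover the row norms estimated by Wong et al. (2018).

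### 3.2 Depth reduction via padding

Equation (2) nests as many absolute values as the network has layers. Padding removes this dependence on depth.

**Theorem 2.** *Suppose the run on the layers before $t$ is $\delta/4$-padded. Then row $j$ of $V$ satisfies $\|v\|_1\le5\Delta_j/(2\delta)$. Moreover, there is an explicit $k_\delta$-layered matrix $B'$ such that, for every $v$, the solution of*

$$F'=(v,\dots,v)+B'^T|F'|$$

*satisfies*

$$\Big|\,\|F'_{\mathrm{first}}\|_1-\|F(v)\|_1\Big|\le\frac{\delta^2}{80}\|v\|_1.$$

*Here each group is a copy of the index set of $B$, each block of $B'$ is a scalar multiple of $B$, and $F'_{\mathrm{first}}$ is the first group.*

The proof, in Appendix B, shows that the solution of $F=v+\lambda B^T|F|$ is $O(\delta^{-2})$-Lipschitz in $v$ for every $\lambda\in[0,1]$. We can therefore move from the linear case $\lambda=0$ to $\lambda=1$ in a number of steps that depends only on $\delta$.

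### 3.3 Computing all bounds together via random projections

**Theorem 3.** *Let $B$ be $k$-layered, let $B$ and $V$ have at most $N$ rows, let $I$ be a set of indices, and let $\eta,\beta\in(0,1/2]$. With probability $1-\beta$, one can estimate $\sum_{j\in I}|F_j(v)|$ to within $\eta\|v\|_1$ for every row $v$ of $V$, using*

$$\left(2+\frac{\log N}{k}\right)^{O(k)}\eta^{-O(1)}\log\frac1\beta$$

*products with $B$, $B^T$ and $V$, and $O(N)$ times as many other operations.*

The proof, in Appendix C, writes each answer as a nested expectation over a branching random walk. Each row has its own walk. We drive all the walks with the same randomness, so that their steps can be recovered from a small common family of projections.

**Algorithm 1: Bound propagation with a nonlinear dual network.** For $t=1,\dots,L$:

1. Compute $c$ and $r$, which define $B$ and $V$ implicitly.
2. For each row $v$ of $V$, with unit $j$, compute estimates $a_j^\pm$ of $\|F(\pm v)\|_1$. Use fresh randomness and total failure probability $\beta/L$. If $L\le k_\delta$, apply Theorem 3 to $B$ with $\eta=\delta^2/40$. Otherwise apply it to the system in Theorem 2 with $\eta=\delta^2/(80k_\delta)$.
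3. Set $e_j=\frac\delta2(a_j^++a_j^-)$, $\;u_j=z_j(c)+a_j^++e_j$ and $\ell_j=z_j(c)-a_j^--e_j$.
4. Apply the relaxation rule to these intervals.

*Proof of Theorem 1.* Condition on the earlier layers, and assume inductively that they are $\delta$-accurate and $\delta/4$-padded. Except with probability $\beta/L$, Theorems 2 and 3 bound every error in step 2 by

$$\delta^2\|v\|_1/40\le\delta\Delta_j/16.$$

By Lemma 1, $a_j^++a_j^-$ then lies in $[7\Delta_j/8,\,9\Delta_j/8]$. Thus both $u_j-u_j^*$ and $\ell_j^*-\ell_j$ lie in $[3\delta\Delta_j/8,\,5\delta\Delta_j/8]$, which continues the induction.

A product with $B'$ or its transpose needs $\mathrm{poly}(k)$ passes. These factors, the enlarged dimension $kN$, and $\log L\le\log N\le(1+(\log N)/k)^k$ are absorbed in the stated bound. ∎

## 4 Lower bounds

One might hope to match exact CROWN, to dispense with padding, or to use the triangle LP. The next theorem addresses each possibility. For the triangle LP, accuracy is defined as in Definition 1, with both $y_j\ge0$ and $y_j\ge z_j$ imposed at each ReLU.

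**Theorem 4.** *Parts (a) and (b) assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms in the machine model used. They hold for every $\kappa>0$.*

*(a) For $L=4$, no algorithm running in time $O(T^{2-\kappa})$ distinguishes networks whose output exact CROWN bounds above by $0$ from networks whose true output reaches $1/2$.*

*(b) Fix $\alpha\in(0,1]$. Given a network with $L\le\alpha\log_2T+1$ and a valid CROWN run on its hidden layers, no algorithm running in time $O(T^{1+\alpha-\kappa})$ finds $u_j\in[u_j^*,u_j^*+\Delta_j]$ for all outputs.*

*(c) Suppose an algorithm accesses the weights only through passes and returns a $1/400$-accurate run of the triangle LP with probability $2/3$. Then it needs $\Omega(N^{1/8})$ passes, even for one hidden layer with skip connections.*

The proofs are in Appendix D. Lemma 1 and Theorem 3 solve the task in (b) in time $T^{1+o(1)}$ when $L=o(\log N)$. So when the hidden intervals are prescribed, logarithmic depth is the exact threshold for almost linear time. The freedom to pad them removes that threshold.

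## 5 Conclusion

Random projections extend from linear dual networks to every relaxation with one lower and one upper line per unit. They do not extend to the relaxation that keeps both lower lines of a ReLU. The main weakness of Theorem 1 is its dependence on $\delta$ at large depth. We do not know whether $\mathrm{poly}(L,1/\delta,\log N)$ passes suffice. Estimating gradients of the bounds, as robust training would require, is also left open.

## A Proof of Lemma 1

Validity gives the following property.

> (∗) If $y$ satisfies the constraints of all layers before that of $j$, then $d_j(y)\ge0$.

Indeed, $z_j(y)\in[\ell_j,u_j]$, where the upper line is above the lower one. Induction over the layers now gives $c\in\mathcal P_t$ and $r\ge0$.

**Row norms.** For $y=c+G\xi$ we have $y-m(y)=\operatorname{diag}(r)\xi$. Suppose $\xi$ is supported on one layer $s$ and $\|\xi\|_\infty\le1$. We check the constraints on $y$ in layer order. Outside layer $s$ their left sides vanish, so (∗) suffices. In layer $s$ we have $d_j(y)=r_j$, because $y$ and $c$ agree on earlier layers. Hence $y\in\mathcal P_t$, and

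$$0\le d_j(y)=r_j+(DG\xi)_j\qquad\text{for all }j.$$

Minimizing over such $\xi$ shows that row $j$ of $DG$ has $\ell_1$ norm at most $r_j$ within layer $s$. Therefore $B$ is $t$-layered and $DG=\operatorname{diag}(r)B$, including the rows with $r_j=0$. The same points show that $\Delta_j$ is at least twice the norm of $v$ within any one layer, so $\|v\|_1\le t\Delta_j/2$.

**The polytope.** We now have

$$d(c+G\xi)=\operatorname{diag}(r)(\mathbf 1+B\xi), \tag{3}$$

so $c+G\Xi\subseteq\mathcal P_t$. Conversely, given $y\in\mathcal P_t$, construct $\xi$ layer by layer. If $r_j>0$, set $\xi_j=(y_j-m_j(y))/r_j$. If $r_j=0$, then (3) forces $y_j=m_j(y)$, and we set $\xi_j=0$. This gives $\xi\in\Xi$ and $y=c+G\xi$.

**The optimum.** For $F=F(v)$ and $\xi\in\Xi$,

$$v^T\xi=F^T\xi-|F|^TB\xi\le|F|^T(|\xi|-B\xi)\le\|F\|_1.$$

Equality holds for the vector defined recursively by $\xi_j=\operatorname{sgn}(F_j)(1+(B\xi)_j)$. It lies in $\Xi$ because $1+(B\xi)_j\ge0$ at each step. This follows from (∗) and (3) when $r_j>0$, and from $B_{j,:}=0$ otherwise. Applying the argument to $v$ and $-v$ proves the formulas. ∎

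## B Proof of Theorem 2

Put $\omega=\delta/5$ and $\Lambda=\omega^{-2}$.

### B.1 A Lipschitz bound independent of depth

For a hidden unit, $d_j$ is an affine function of $z_j$ that is nonnegative on $[\ell_j^*-\delta\Delta_j/4,\,u_j^*+\delta\Delta_j/4]$. Its minimum on $[\ell_j^*,u_j^*]$ is therefore at least $\delta/(4+\delta)\ge\omega$ times its maximum there. Comparing with its value $r_j$ at $c$ and using (3) gives

$$\omega\le1+(B\xi)_j\le1/\omega \tag{4}$$

whenever $\xi$ satisfies the constraints of $\Xi$ in the layers before $j$. For zero rows of $B$, (4) is immediate.

Let $\theta,s$ have entries in $[-1,1]$, and put $\Theta=\operatorname{diag}(\theta)$. Define $\xi^\pm$ recursively by

$$\xi_j^\pm=\theta_j\big(1+(B\xi^\pm)_j-\omega\big)\pm\omega s_j.$$

By (4) and induction, $\xi^\pm\in\Xi$ and $\|\xi^\pm\|_\infty\le1/\omega$. Since $\xi^+-\xi^-=2\omega(I-\Theta B)^{-1}s$, we obtain

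$$\|(I-\Theta B)^{-1}\|_{\infty\to\infty}\le\Lambda. \tag{5}$$

Taking $\theta=0$ shows that $\Xi$ contains the cube of radius $\omega$. Hence $\Delta_j\ge2\omega\|v\|_1$, which is the first claim of the theorem. Applying (4) at $\pm\omega s$ also gives $\|B^T\|_{1\to1}\le\Lambda$.

Now let $\lambda\in[0,1]$, and let $F,\tilde F$ solve $F=v+\lambda B^T|F|$ with inputs $v,\tilde v$. There is a $\Theta$ as above with $\lambda(|F|-|\tilde F|)=\Theta(F-\tilde F)$. Thus $(I-B^T\Theta)(F-\tilde F)=v-\tilde v$, and the transpose of (5) gives

$$\|F-\tilde F\|_1\le\Lambda\|v-\tilde v\|_1. \tag{6}$$

### B.2 Continuation from the linear case

We use the classical method of continuity. Let $h=\lceil2\Lambda^2\rceil$, and let $\Phi_i(v)$ be the absolute value of the solution for $\lambda=i/h$. Then $\Phi_{i+1}(v)$ is a fixed point of

$$X\mapsto\Phi_i(v+B^TX/h).$$

By (6), this map contracts $\ell_1$ distances by a factor $\Lambda^2/h\le1/2$.

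Put $\eta=\delta^2/80$ and $p=2h+\lceil\log_2(\Lambda/\eta)\rceil$. Define $\Psi_0(v)=|v|$ and $\Psi_{i+1}(v)=X_p$, where

$$X_0=0,\qquad X_{a+1}=\Psi_i(v+B^TX_a/h).$$

We claim that $\|\Psi_i(v)-\Phi_i(v)\|_1\le e_i\|v\|_1$, where $e_0=0$ and $e_{i+1}=4e_i+\Lambda2^{-p}$. Note that $e_i\le4^i\Lambda2^{-p}\le\eta$ for $i\le h$.

All these maps are positively homogeneous, so assume $\|v\|_1=1$. Let $g_a=\|X_a-\Phi_{i+1}(v)\|_1$. By (6), $g_0\le\Lambda$. If $g_a\le\Lambda$, then $\|v+B^TX_a/h\|_1\le2$, and the induction hypothesis gives

$$g_{a+1}\le g_a/2+2e_i\le\Lambda.$$

Hence $g_p\le\Lambda2^{-p}+4e_i$, proving the claim.

Evaluating $\Psi_h(v)$ makes $k_\delta:=p^h$ calls to $\Psi_0$ and returns the output of the last one. The argument of each call is $v$ plus $B^T/h$ times a sum of outputs of earlier calls. There is at most one such output for each level of the recursion, and they come from distinct calls.

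Give each call its own group of indices, in reverse order of evaluation. The resulting matrix $B'$ has blocks $0$ and $B/h$, whose rows have norm at most $\Lambda/h\le1$. So $B'$ is $k_\delta$-layered, and $|F'_{\mathrm{first}}|=\Psi_h(v)$. Finally, $p,h=O(\delta^{-4})$. ∎

## C Proof of Theorem 3

### C.1 A nested expectation

The indicator of $I$ is the average of two sign vectors. It therefore suffices to estimate $\sum_ja_j|F_j|$ for signs $a_j\in\{\pm1\}$. Add a new first group containing one index $0$, with $B_{j0}=a_j$ and $v_0=0$. The desired quantity is now $F_0$. We continue to write $k$ for the number of groups.

For a row $v\ne0$, define $Q$ by

$$Q=|v|+|B|^TQ.$$

Then $|F|\le Q$. The sum of $Q$ over a group is at most the sum of $|v|$ over that group plus the sum of $Q$ over all later groups. Consequently,

$$\|v\|_\infty\le Q_0\le2^k\|v\|_1.$$

Introduce a terminal state $\bot$, with $B_{\bot j}=v_j$ and $F_\bot=Q_\bot=1$. Vectors and inner products below omit $\bot$ unless stated otherwise. On states with $Q_j>0$, define a Markov chain by

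$$p(i\mid j)=|B_{ij}|Q_i/Q_j,$$

where $i$ may be $\bot$. Give this transition the sign of $B_{ij}$. Make $\bot$ absorbing, with sign $+1$. The chain started at $0$ is absorbed within $k$ steps. The numbers $f_j=F_j/Q_j\in[-1,1]$ satisfy

$$f_j=\mathbb E_{i\sim p(\cdot\mid j)}\big[\operatorname{sign}(j\to i)\,|f_i|\big].$$

To *run the chain on a rooted tree*, label the root $0$ and label each child by an independent transition from its parent.

**Lemma 2.** *For each $l\ge1$, there is a tree of depth at most $k$ with at most $360^k8^l$ edges, and a function of the signs on its edges, that estimates $f_0$ with root mean square error at most $2^{-l}$. Both depend only on $k$ and $l$.*

*Proof.* For states absorbed within $h$ steps, define estimators $X_{h,l}$ as follows. Set $X_{h,0}=0$, and $X_{0,l}=1$ for $l\ge1$. Otherwise, $X_{h,l}(j)$ is the sum over $a=1,\dots,l+1$ of an average of $9\cdot6^{l+1-a}$ independent copies of

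$$\operatorname{sign}(j\to i)\big(|X_{h-1,a}(i)|-|X_{h-1,a-1}(i)|\big),\qquad i\sim p(\cdot\mid j).$$

We induct on $h$. The expectations telescope, so the bias is at most $2^{-l-1}$. The displayed variable has second moment at most $9\cdot4^{-a}$. The variance is therefore at most

$$\sum_{a\le l+1}4^{-a}6^{a-l-1}\le3\cdot4^{-l-1},$$

and the mean square error is at most $4^{-l}$. The number of transitions is at most

$$\sum_{a\le l+1}9\cdot6^{l+1-a}\cdot\tfrac54\,360^{h-1}8^a\le360^h8^l.\qquad∎$$

### C.2 Two uses of Cauchy projections

Let $C$ be a matrix, let $w\ge0$, and let $g$ have independent standard Cauchy entries. Then $(C\operatorname{diag}(w)g)_i$ is Cauchy with scale $(|C|w)_i$. The median absolute value over $O(\theta^{-2}\log(N/\beta))$ repetitions estimates every entry of $|C|w$ within a factor $1\pm\theta$, with probability $1-\beta$ (Indyk, 2006).

Let $\mathbf Q=|V|\sum_{a<k}|B|^a$, whose rows are the vectors $Q$. Relative errors compose under nonnegative matrices. So $k$ such estimates, each with accuracy $\theta/(3k)$, approximate $\mathbf Qw$ within a factor $1\pm\theta$.

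**Lemma 3.** *Let $A$ be $|B|$, $|V|$ or $\mathbf Q$, and let $w\ge0$. With probability $1-\beta$, using $\mathrm{poly}(k,1/\theta,\log(N/\beta))$ products, one can compute a matrix $0\le\hat A\le A$ with $O(\theta^{-1}\log(N/\beta))$ nonzero entries per row such that*

$$w_j(A_{ij}-\hat A_{ij})\le\theta(Aw)_i\qquad\text{for all }i,j.$$

*For $B$ and $V$, one also obtains the sign of each entry with $w_jA_{ij}>\theta(Aw)_i$.*

*Proof.* This is a Count-Min sketch with approximate counters. Hash the columns into $\lceil16/\theta\rceil$ buckets, independently $O(\log(N/\beta))$ times. For row $i$, give column $j$ mass $x_j=w_jA_{ij}$, and let $Z=(Aw)_i$. By Markov's inequality and a union bound, every pair $(i,j)$ has a repetition in which the other columns in its bucket have mass at most $\theta Z/8$.

Estimate $Z$ and every bucket mass within a factor $1\pm\theta/8$. Do the same for the two halves of each bucket determined by each binary digit of the column index. Each estimate is obtained for all rows at once.

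From each bucket, list the index whose digits select the heavier halves. Every $j$ with $x_j>\theta Z$ is listed. Set $\hat A_{ij}=0$ if $j$ is not listed or $w_j=0$.

For any other $j$, the smallest estimated mass $\hat x_j$ of a bucket containing it lies in $[x_j-\theta Z/8,\,x_j+\theta Z/4]$. Set

$$w_j\hat A_{ij}=\max(0,\hat x_j-\theta\hat Z/2),$$

which lies in $[x_j-\theta Z,\,x_j]$. If $x_j>\theta Z$, the minimizing bucket has true mass at most $x_j+3\theta Z/8<2x_j$. Its signed sum therefore has the sign of entry $(i,j)$. Signed sums take one further product per bucket. ∎

### C.3 Running all the chains together

**Lemma 4.** *Fix a tree with $S$ edges and depth at most $k$. Using $S^{O(1)}(2+(\log N)/k)^{O(k)}$ products, one can assign edge signs for all rows so that, for each nonzero row, they agree with a run of its chain with probability at least $0.9$.*

*Proof.* Give the subroutines of C.2 total failure probability $0.01$. For the analysis, replace any failed answer by a correct one. Each call uses fresh randomness.

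**Reference weights.** Working backward through the groups with Cauchy estimates for $B^T$, compute $\pi$ such that

$$\mathbf 1+|B|^T\pi\le\pi\le\mathbf 1+2|B|^T\pi.$$

Summing over groups gives $\pi_0\le3^k(N+1)$. Backward induction gives $Q\le\|v\|_\infty\pi\le Q_0\pi$ for every row. Set

$$H=100S3^k,\qquad s_{\max}=\lceil\log_2(H3^k(N+1))\rceil,\qquad K=\binom{s_{\max}+k}{k},$$

$$\gamma=\frac1{100S},\qquad \theta=\frac{\gamma^2}{H^2K}.$$

**Shared projections.** On each tree edge, draw independent mean-one exponential variables $E_i$, one for each state including $\bot$. All rows share these variables.

A *pattern* at a tree node assigns nondecreasing integers, called scales, to the path from the root to that node. The root has scale $0$. Each node has at most $K$ patterns with all scales at most $s_{\max}$.

Each pattern has a weight vector. At the root it is $w=e_0/\pi_0$, where $e_0$ is the coordinate vector. Given a pattern with weights $w$ and last scale $s$, compute $\hat w$ with $|B|w\le\hat w\le2|B|w$. Its extension to a child at scale $s'\ge s$ has weights

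$$w'_i=\frac{2^{-s'}}{\pi_i}\,\mathbb 1\big[E_i\le2^{s'}\pi_i\hat w_i\big]. \tag{7}$$

For every node and every pattern with scales at most $s_{\max}$, apply Lemma 3 to $|B|$, $|V|$ and $\mathbf Q$ with these weights and accuracy $\theta$. Patterns with larger scales are used only in the analysis.

**The ideal run.** Fix a row, and put $\mu=Q_0/\pi_0$. From state $j\ne\bot$, move along a tree edge to the state $i$ minimizing $E_i/p(i\mid j)$. The minimizer has law $p(\cdot\mid j)$, and the minimum $\tau$ is exponential with mean one. This defines an exact run of the chain.

The run also selects a pattern at each nonterminal node. If $i\ne\bot$, extend the current pattern by the least $s'\ge s$ with $w'_i>0$. Such a scale exists because $\hat w_i\ge|B_{ij}|w_j>0$.

**The selected states have large weight.** For a fixed pattern, (7) gives $\mathbb E[w'\mid w]\le2|B|w$. Since $|B|^TQ\le Q$, every fixed pattern satisfies

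$$\mathbb E\langle w,Q\rangle\le2^k\mu. \tag{8}$$

Along the selected patterns, let $Y=1/(w_jQ_j)$, with $Y=0$ at $\bot$. At the root, $Y=1/\mu$. Consider a transition $j\to i\ne\bot$, and let $Y'$ be the new value.

If $s'=s$, then $Y'=bY$, where $b=\pi_iQ_j/(\pi_jQ_i)$. By the choice of $\pi$,

$$\mathbb E\big[b\,\mathbb 1[i\ne\bot]\big]\le\sum_{i\ne\bot}|B_{ij}|\pi_i/\pi_j\le1.$$

If $s'>s$, minimality of $s'$ gives

$$2^{s'-1}\pi_i|B_{ij}|w_j<E_i=\tau|B_{ij}|Q_i/Q_j,$$

and hence $Y'=2^{s'}\pi_i/Q_i\le2\tau Y$.

Combining the cases, the conditional expectation of $Y'$ is at most $3Y$. Thus $\mathbb EY\le3^k/\mu$ at every node.

Apply Markov's inequality to this bound and to (8), and take union bounds. Except with probability $0.02$, every node has $Y\le H/\mu$, and every computed pattern has $\langle w,Q\rangle\le HK\mu$. On this event, each selected scale satisfies

$$2^s=YQ_j/\pi_j\le H\pi_0,$$

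so each selected pattern has been computed. Furthermore, every nonterminal node satisfies

$$w_jQ_j\ge\frac{\langle w,Q\rangle}{H^2K}. \tag{9}$$

**The selected transitions have large weight.** Write $(|B|w)_\bot=\langle|v|,w\rangle$. Then $\sum_i(|B|w)_iQ_i=\langle w,Q\rangle$, where the sum includes $\bot$. Therefore the probability that the transition from $j$ chooses an $i$ with

$$\frac{|B_{ij}|}{Q_j}<\gamma\frac{(|B|w)_i}{\langle w,Q\rangle}$$

is at most $\gamma$. For any other $i$, (9) gives

$$w_j|B_{ij}|\ge(\theta/\gamma)(|B|w)_i. \tag{10}$$

The selected state maximizes the score $|B_{ij}|Q_i/E_i$. Given the winner and $\tau$, the gap between $\tau$ and the second smallest ratio is exponential with rate at most one. So the probability that another score is at least $1-2\gamma$ times the winning score is at most $2\gamma/(1-2\gamma)\le4\gamma$.

Excluding these two events on all edges costs probability at most $5\gamma S=0.05$.

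**Decoding.** Suppose we know the current state $j$ and its pattern. Lemma 3 supplies lower estimates of $|B_{ij}|$, including $|v_j|$ for $i=\bot$. It also supplies sparse lower estimates of $Q_i$ for every extension of the pattern. Take their entrywise maximum, use $Q_\bot=1$, and choose the state with the largest estimated score.

No score is overestimated. By (10), and by (9) at the child, the estimated score of the true winner is at least $(1-\gamma)^2$ times its score. We therefore choose the true winner, and Lemma 3 gives its sign. Its scale is then read from (7). Induction recovers the whole run, with total failure probability at most $0.08$. If decoding cannot proceed, assign the remaining signs arbitrarily.

**Cost.** Decoding inspects only the sparse lists. Both the number of products and the work per row are polynomial in $S$, $K$, $3^k$ and $\log N$. Since $s_{\max}=O(k+\log N+\log S)$,

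$$K\le\big(e(1+s_{\max}/k)\big)^k\le\left(2+\frac{\log N}{k}\right)^{O(k)}S^{O(1)},$$

where we used $(1+(\log S)/k)^k\le S$. ∎

### C.4 Completing the proof

Take the least $l$ with $2^{-l}\le\eta2^{-k}/5$. The tree in Lemma 2 then has $2^{O(k)}\eta^{-3}$ edges. Apply Lemma 4, evaluate the estimator of Lemma 2, and clip it to $[-1,1]$. For each nonzero row, the result is within $4\cdot2^{-l}$ of $f_0$ with probability at least $0.9-1/16$.

Multiply it by a Cauchy estimate of $Q_0$ with relative error $2^{-l}$ and failure probability $0.01$. With probability at least $3/4$, the product is within

$$5\cdot2^{-l}Q_0\le\eta\|v\|_1$$

of $F_0$. Zero rows give zero exactly. Taking medians over $O(\log(N/\beta))$ independent repetitions proves Theorem 3. ∎

## D Proof of Theorem 4

Let $\mathcal A,\mathcal B$ be sets of $n$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2n\rceil$. Under SETH, neither of the following tasks can be done in time $n^{2-\Omega(1)}$:

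- Decide whether $a^Tb=0$ for some $a\in\mathcal A$, $b\in\mathcal B$ (Williams, 2005).
- Approximate $\max_{a,b}a^Tb$ within a constant factor (Chen, 2018, Theorem 1.5, building on Abboud et al., 2017).

Both reductions below use only rationals with $O(\log n)$ bits.

### D.1 Matching exact CROWN

Take inputs $x_b\in[-1,1/2]$ and set

$$y_b=\operatorname{ReLU}(x_b),\qquad z_a=\sum_b(1-a^Tb)y_b,\qquad \text{output}=\sum_a\operatorname{ReLU}(z_a).$$

Computing the $z_a$ through a linear layer of width $d+1$ gives $L=4$ and $T=O(nd)$.

CROWN uses the lower lines $y_b\ge0$. If there is no orthogonal pair, it proves $z_a\le0$ for every $a$ and bounds the output by $0$. If $a^Tb=0$, setting $x_b=1/2$ and all other inputs to zero gives output at least $1/2$. ∎

### D.2 Prescribed intervals at logarithmic depth

Put $h=\lfloor\alpha\log_2n\rfloor$ and $\rho=1/(h2^h)$. Take inputs $x\in[0,1]^h$, and let $p_1=x_1$ and $p_0=1-x_1$. For binary strings $s$ of length $1\le t<h$, define

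$$p_{s1}=\rho^{-1}\operatorname{ReLU}(p_s-1+\rho x_{t+1}),\qquad p_{s0}=p_s-p_{s1}.$$

Prescribe the interval $[-1-t\rho,\rho]$ for this ReLU. We claim that $p_s\in[-t\rho,1]$ throughout the relaxation. If this holds at length $t$, the prescribed interval is valid, and CROWN imposes

$$0\le p_{s1}\le\frac{p_s+t\rho+\rho x_{t+1}}{1+(t+1)\rho}\le\min\{1,\;p_s+(t+1)\rho\}.$$

This proves the claim at length $t+1$.

The $2^h$ final values sum to $1$, and their negative parts sum to at most $h\rho2^h=1$. On a Boolean input $x$, their true values are $1$ at $s=x$ and $0$ elsewhere.

Take a block of $2^h$ vectors $b_s\in\mathcal B$. For each $a\in\mathcal A$, add the output $a^T\sum_sp_sb_s$, through a linear layer of width $d$. Then $L=h+1$ and $n\le T\le n^{1+o(1)}$.

If $m_a=\max_sa^Tb_s$, we have $m_a\le u_a^*\le2m_a$ and $\ell_a^*\ge-m_a$. The requested bound therefore lies in $[m_a,5m_a]$. Applying the supposed algorithm to all $O(n^{1-\alpha})$ blocks gives a $5$-approximation in time $n^{2-\min(\alpha,\kappa)+o(1)}$. ∎

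### D.3 The triangle relaxation

The construction is a Gaussian version of the hidden matching problem (Gavinsky et al., 2007).

**The network.** Let $n$ be a power of two, and index coordinates by binary vectors. For each pair $i=(a,b)$ of such vectors, define a signed permutation matrix by

$$(A_ix')_j=(-1)^{b\cdot j}x'_{j\oplus a}.$$

These $n^2$ matrices are orthogonal in the Frobenius inner product.

The inputs are $x,x'\in[-1,1]^n$. The hidden units are all $\operatorname{ReLU}(\pm x_j\pm x'_l)$. Output $i$ is

$$g_i^Tx+g_i'^Tx'-2\|x-A_ix'\|_1.$$

Thus $N=\Theta(n^2)$. The only unknown is the matrix $\Gamma\in\mathbb R^{n^2\times2n}$ with rows $(g_i,g'_i)$. Each pass reveals one product with $\Gamma$ or $\Gamma^T$.

Under the *null* distribution, $\Gamma$ has independent standard Gaussian entries. Under *alternative $i$*, row $i$ instead has covariance $I+J_i$, where

$$J_i=\frac12\begin{pmatrix}0&A_i\\A_i^T&0\end{pmatrix}.$$

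**An accurate run distinguishes the distributions.** Hidden units have nonpositive output weights, so the LP maximum is the true maximum:

$$u_i^*=\sum_j\max\big\{|(g_i+A_ig_i')_j|,\;|(g_i-A_ig_i')_j|-4\big\}.$$

Since $(t-4)_+\le t^2/16$, each summand has null mean at most $2/\sqrt\pi+1/8<1.26$. Under alternative $i$, its mean is at least $\sqrt{6/\pi}>1.38$.

By Gaussian concentration, with probability $1-o(1)$ under the null, all rows satisfy $u_i^*\le1.28n$ and $\|\Gamma_i\|_1\le2n$. In an accurate run, relaxed hidden values lie in $[0,3]$, so $\Delta_i\le16n$. All returned output bounds are then at most $1.32n$. Under alternative $i$, we have $u_i^*\ge1.36n$ with probability $1-o(1)$.

The algorithm therefore distinguishes the null from a uniformly random alternative with advantage at least $1/3-o(1)$.

**Few passes cannot distinguish them.** Fix the algorithm's coins, and suppose it makes $q=o(n^{1/4})$ queries. Let $P$ and $R$ project onto the spans of its right and left query vectors. The observed orthogonal projection of $\Gamma$ is

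$$Y=\Gamma P+R\Gamma(I-P).$$

Factoring the transcript density into successive conditional densities shows that its likelihood ratio is the same as if the realized queries had been fixed in advance. Put

$$\rho=R_{ii},\qquad P_i=P+\rho(I-P),\qquad U=(I+J_iP_i)^{-1}J_i.$$

The map that places a vector in row $i$ and then applies the observed projection has Gram matrix $P_i$. By the Woodbury identity, the likelihood ratio $\mathcal L_i$ of alternative $i$ to the null satisfies

$$2\log\mathcal L_i=Y_i^TUY_i-\log\det(I+P_i^{1/2}J_iP_i^{1/2}). \tag{11}$$

Let $\chi=\|PJ_iP\|_F$. Averaging over the null and an independent uniform $i$ gives

$$\mathbb E\rho\le\frac q{n^2},\quad \mathbb E\chi^2\le\frac{q^2}{n},\quad \mathbb E\|PY_i\|_2^2=O(q),\quad \mathbb E\|(I-P)Y_i\|_2^2\le\frac{2q}{n}. \tag{12}$$

These four bounds hold for the following reasons.

1. We have $\operatorname{tr}R\le q$.
2. The $J_i$ are orthogonal with squared norm $n/2$. Apply Bessel's inequality to each of the at most $q^2$ outer products of an orthonormal basis for the range of $P$.
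3. We have $\|\Gamma P\|_F^2\le q\|\Gamma\|_{\mathrm{op}}^2$ and $\mathbb E\|\Gamma\|_{\mathrm{op}}^2=O(n^2)$.
4. Orthonormalize the left queries. Outside the span of earlier right queries, each reveals at most $2n$ fresh standard Gaussians. Hence $\mathbb E\|R\Gamma(I-P)\|_F^2\le2nq$.

Since $\|J_i\|_{\mathrm{op}}=1/2$, we have $\|U\|_{\mathrm{op}}\le1$. The identity $U=J_i-J_iP_iU$ then gives $\|PUP\|_{\mathrm{op}}\le2\chi+\rho$. So the first term of (11) has absolute value at most

$$(2\chi+\rho)\|PY_i\|_2^2+2\|PY_i\|_2\|(I-P)Y_i\|_2+\|(I-P)Y_i\|_2^2.$$

The second has absolute value at most twice the nuclear norm of $P_i^{1/2}J_iP_i^{1/2}$. Expanding $P_i^{1/2}=P+\sqrt\rho(I-P)$ bounds it by

$$2\big(\sqrt q\,\chi+q\sqrt\rho+n\rho\big).$$

By (12) and Markov's inequality, both terms are $O(q^2/\sqrt n)=o(1)$ in probability. The average total variation distance $\mathbb E(1-\mathcal L_i)_+$ therefore tends to zero, contradicting the distinguishing advantage. Hence $q=\Omega(n^{1/4})=\Omega(N^{1/8})$. ∎
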